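\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\SetAlgorithmName{Mechanism}{Mechanism}{List of Mechanisms}
\usepackage{natbib}
\usepackage[breaklinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\SW}{\text{SW}}
\newcommand{\opt}{\text{OPT}}
\newcommand{\mech}{\text{MECH}}

\title{\bf Tight Bounds for Universally Truthful Facility Location \\ with Facility-Specific Candidate Locations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study a facility location problem in which only one of many facilities can be built, and each facility has its own set of candidate locations. There are $n$ agents with known positions and private approval preferences, and the goal is to approximate the optimal social welfare. If all facilities have the same candidate locations in $[0,1]$, a deterministic strategyproof mechanism with constant approximation ratio is known. We show that no such guarantee survives without this assumption, and we determine the order of the best possible ratio when the number of facilities is unrestricted. On the line, it is $\Theta(n)$ for deterministic mechanisms and $\Theta(\log n)$ for universally strategyproof randomized ones. On any fixed network of diameter at most $1/2$, the best universally strategyproof ratio is $\Theta(\log n)$ if the network is a tree and $\Theta(\sqrt{n})$ otherwise. In the Euclidean plane, it is exactly $n$. The logarithmic lower bound also applies to universally strategyproof participatory budgeting with approval ballots and cost utilities. Our lower bounds do not cover mechanisms that are strategyproof only in expectation.
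\end{abstract}

\section{Introduction} \label{sec:intro}
Facility location is the standard test case for \emph{approximate mechanism design without money} \citep{PT13}. A planner must decide where to provide a public service, relies on information held by the people who will use it, and cannot use payments to make them tell the truth. The question is how much social welfare must be given up for the decision rule to be \emph{strategyproof}.

When funds are limited, the planner must also decide \emph{what} to build. \citet{DFV23} modeled this by letting agents in $[0,1]$ approve some of several facilities, only one of which is built, and \citet{KV25} added zoning constraints in the form of a set of candidate locations. The latter paper reaches an encouraging conclusion: if the positions of the agents are known, a deterministic strategyproof mechanism achieves an approximation ratio of about $2.325$, however many facilities there are.

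This conclusion assumes that every facility can be built at every candidate location, which allows a mechanism to settle on a location first and then hold a vote on the facility. Zoning rules, however, usually depend on what is being built. A plot that is suitable for a library need not be suitable for a sports ground, and a proposal submitted to a participatory budgeting election typically comes with its own address. In such cases a vote for a facility is also a vote for a location, and an agent may gain by hiding that it approves a distant facility so that a nearby one wins. In this paper we determine the cost of preventing such manipulations.

\subsection{Our Contribution}
In our model there are $n$ agents with known positions and private approval sets, and $k$ facilities, each with its own candidate locations. One facility is built. An agent has utility $0$ if it does not approve that facility, and $1$ minus its distance from it otherwise. We consider deterministic strategyproof mechanisms and \emph{universally strategyproof} ones, that is, probability distributions over deterministic strategyproof mechanisms. Table~\ref{tab:results} summarizes the results.

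\begin{table}[h]
\centering
\begin{tabular}{lcc}
\hline
 & Deterministic & Universally strategyproof \\
\hline
$[0,1]$, common candidate locations (known) & $\Theta(1)$ & $\Theta(1)$ \\
\hline
$[0,1]$ & $\Theta(n)$ & $\Theta(\log n)$ \\
Fixed tree & $\Theta(n)$ & $\Theta(\log n)$ \\
Fixed network with a cycle & $\Theta(n)$ & $\Theta(\sqrt n)$ \\
Euclidean plane & $n$ & $n$ \\
\hline
\end{tabular}
\caption{Best possible approximation ratios with known positions, in the worst case over $k$. The first row is due to \citet{KV25}. Trees and networks have diameter at most $1/2$, and the hidden constants depend on the network.}
\label{tab:results}
\end{table}

In Section~\ref{sec:line} we consider the line. We show that the best deterministic ratio is between $\lfloor n/2 \rfloor$ and $n$. Our main result is that the best universally strategyproof ratio is between $\ln n - O(\log\log n)$ and $12H_n$, where $H_n=\sum_{t=1}^n 1/t$. The lower bound uses polynomially many facilities, and holds even if all agents are at the same point and all candidate locations are arbitrarily close to it. If these locations coincided, building the most approved facility would be strategyproof and optimal, so an arbitrarily small perturbation raises the ratio from $1$ to about $\ln n$. The same bound follows for participatory budgeting with cost utilities.

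In Section~\ref{sec:beyond} we go beyond the line. We show that a logarithmic ratio is achievable on a fixed network of diameter at most $1/2$ exactly when it is a tree, and that a single cycle raises the best ratio to $\Theta(\sqrt n)$. In the plane, no universally strategyproof mechanism has a better worst-case guarantee than serving a single agent.

The main obstacle in the lower bounds is that strategyproofness says very little about an agent with utility $0$: by changing its report, such an agent may move the outcome between facilities that it does not approve. A mechanism could try to use these agents to discard an outcome when a much more popular one appears. We show that this fails, with high probability, as soon as every agent also approves a sparse random set of nearby facilities (Lemmas~\ref{lem:shield} and~\ref{lem:random}). The argument needs no anonymity, neutrality or non-bossiness assumption.

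Two limitations should be stated at the outset. Our lower bounds do not apply to the larger class of mechanisms that are strategyproof in expectation. They also do not close the gaps between the constants obtained by \citet{KV25} for common candidate locations.

\subsection{Related Work}
We refer to \citet{survey} for an overview of truthful facility location. The two papers closest to ours are those already mentioned. \citet{DFV23} allow the facility to be built anywhere in $[0,1]$. For two facilities and known positions, they give a deterministic $2$-approximation and a universally strategyproof $3/2$-approximation. For common candidate locations and known positions, \citet{KV25} complement their upper bound of $2.325$ with lower bounds of $3/2$ for deterministic mechanisms and $6/5$ for mechanisms that are strategyproof in expectation. Their model is a special case of ours, and we are not aware of any earlier lower bound for known positions in this problem that grows with $n$. \citet{ELZ22} study approval preferences that are induced by distance, and \citet{KV26a,KV26b} study two facilities that are both built, at distinct locations from a common set.

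Our information structure, with public values and private approvals, is the one that \citet{DG10} introduced for assignment problems. Their greedy mechanism for matching underlies our simple $n$-approximation. They also obtain a logarithmic ratio for generalized assignment, which \citet{CGL14} later improved to a constant. Our randomized mechanisms put the alternatives to a vote one after the other against a quota, as in successive voting over single-peaked preferences \citep{Moulin80,GMS17}. Drawing the quota at random is analogous to drawing a random price in auctions for digital goods \citep{GHKSW06}.

The contrast between trees and cycles goes back to \citet{SV02}, who studied a single facility and private positions. In that problem a random dictator gives a constant approximation of the social cost on every network \citep{AFPT10}, whereas in ours the contrast persists under randomization. Our lower bounds use option sets \citep{BP90} and the averaging principle of \citet{Yao77}.

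\section{The Model} \label{sec:model}
There is a metric space with distance $d$ and diameter at most $1$, a set $N=[n]$ of $n\geq 2$ \emph{agents}, and a set $[k]$ of \emph{facilities}. Agent $i$ has a publicly known \emph{position} $x_i$ and a private \emph{approval set} $A_i\subseteq[k]$; we write $d(i,c)$ for $d(x_i,c)$. Facility $j$ has a finite nonempty set $C_j$ of \emph{candidate locations}. A \emph{solution} is a pair $(j,c)$ with $c\in C_j$, and agent $i$ \emph{approves} it if $j\in A_i$. The \emph{utility} of $i$ is $1-d(i,c)$ if it approves the solution, and $0$ otherwise. The \emph{social welfare} of a solution is the total utility of the agents. The known-positions setting of \citet{KV25} is the case where the space is $[0,1]$ and $C_1=\dots=C_k$.

Given the positions and the candidate locations, a \emph{deterministic mechanism} $f$ maps each \emph{profile} $P=(A_1,\dots,A_n)$ to a solution $f(P)$, whose social welfare we denote by $\SW_f(P)$. It is \emph{strategyproof} if no agent can ever increase its utility by reporting a different approval set. A \emph{universally strategyproof} mechanism draws a deterministic strategyproof mechanism from a distribution that does not depend on the profile. We write $\opt$ or $\opt(P)$ for the maximum social welfare, and $\mech$ for the expected social welfare of a mechanism. The \emph{approximation ratio} is the supremum of $\opt/\mech$ over all instances with $n$ agents and $\opt>0$.

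Our mechanisms always build a facility. Our lower bounds hold even if a mechanism may build nothing.

\section{The Line} \label{sec:line}
We start with two lemmas that hold in every metric space and are used throughout the paper. Call an instance \emph{strict} if each facility $j$ has a single candidate location $c_j$ and, for each agent $i$, the values $1-d(i,c_j)$ are positive and pairwise distinct. In a strict instance we identify solutions with facilities. We say that $i$ \emph{prefers} $j$ to $j'$ if $d(i,c_j)<d(i,c_{j'})$, whether or not it approves them.

Fix a strict instance and a deterministic strategyproof mechanism $f$. The \emph{menu} of agent $i$ at a profile is the set of facilities that $f$ outputs as the report of $i$ varies and the other reports stay fixed. By strategyproofness, if the report of $i$ intersects its menu, then the outcome is the facility in the intersection that $i$ prefers most. In particular, if $i$ does not approve the outcome, then it approves nothing in its menu. For a set of agents $G$, we write $P+(G,j)$ for the profile obtained from $P$ by adding $j$ to the report of every member of $G$, and $P+(i,j)$ when $G=\{i\}$.

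\begin{lemma}\label{lem:basic}
Suppose that $f(P)=j$ and that every member of $G$ approves $j$ in $P$.
\begin{itemize}
\item[(a)] The outcome remains $j$ if members of $G$ remove facilities other than $j$ from their reports, or add facilities that they prefer less than $j$.
\item[(b)] For every facility $j'$, we have $f(P+(G,j'))\in\{j,j'\}$.
\end{itemize}
\end{lemma}

\begin{proof}
We change the reports one at a time. In (a), $j$ remains the most preferred approved facility in the menu of the agent that makes the change. For (b), consider an agent that adds $j'$ and did not approve it before. If the current outcome is $j$, then $j$ is its most preferred approved facility in its menu, so the new outcome is $j$ or $j'$. If the current outcome is $j'$, then $j'$ is in its menu and it approves nothing else there, so the new outcome is $j'$.
\end{proof}

Part (a) protects the outcome from agents that approve it. The next lemma protects it from an agent that need not approve it, but approves some other facility that the same supporters could have elected.

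\begin{lemma}\label{lem:shield}
Let $G$ be a set of agents that all prefer $j$ to $j'$ and approve neither of them in $P$. Let $i\notin G$ be an agent that approves $j'$ in $P$ and prefers both $j$ and $j'$ to a facility $\ell$. Let $P'=P+(i,\ell)$. If $f(P+(G,j))=j$ and $f(P+(G,j'))=j'$, then $f(P'+(G,j))=j$.
\end{lemma}

\begin{proof}
If $i$ approves $j$, this is Lemma~\ref{lem:basic}(a), so assume that it does not. Consider the profiles
\[
Q=P+(G,j)+(G,j') \qquad\text{and}\qquad Q'=P'+(G,j)+(G,j').
\]
Since $f(P+(G,j))=j$, Lemma~\ref{lem:basic}(a) gives $f(Q)=j$. Agent $i$ does not approve this outcome but approves $j'$, so $j'$ is not in its menu at $Q$. As $Q$ and $Q'$ differ only in the report of $i$, we get $f(Q')\neq j'$.

On the other hand, Lemma~\ref{lem:basic}(a) applied to agent $i$ gives $f(P'+(G,j'))=j'$, and then Lemma~\ref{lem:basic}(b) gives $f(Q')\in\{j,j'\}$. Hence $f(Q')=j$. By Lemma~\ref{lem:basic}(a), the outcome remains $j$ when the members of $G$ remove $j'$.
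\end{proof}

This already shows that deterministic mechanisms are essentially limited to serving one agent.

\begin{theorem}\label{thm:det}
On the line, the approximation ratio of any deterministic strategyproof mechanism is at least $\lfloor n/2\rfloor$, even with at most $n+2$ facilities. In every metric space, there is a deterministic strategyproof mechanism with approximation ratio at most $n$.
\end{theorem}

\begin{proof}
Let $s=\lfloor n/2\rfloor$, and let $G$ and $G'$ be disjoint groups of $s$ agents each. In an interval of small length $\varepsilon>0$, place the two groups and $2s+2$ facilities at distinct points, in the order
\[
G',\ a_s,\ \dots,\ a_1,\ a_0,\ b_0,\ b_1,\ \dots,\ b_s,\ G .
\]
If $n$ is odd, the remaining agent shares the position of $G$ and approves nothing. Let $P$ be the profile in which, for $t\in[s]$, the $t$-th member of $G'$ approves only $a_t$ and the $t$-th member of $G$ approves only $b_t$.

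Suppose that $f$ has ratio less than $(1-\varepsilon)s$. Then $f(P+(G,a_t))=a_t$ for every $t\in\{0,\dots,s\}$, since $a_t$ has social welfare at least $(1-\varepsilon)s$ and every other outcome has social welfare at most $1$. Now let the members of $G'$ add $b_0$ to their reports, in the order $t=s,s-1,\dots,1$. We claim that, just before the step of member $t$, each of $a_0,\dots,a_t$ would be chosen if $G$ added it. We have shown this for $t=s$. If it holds before the step of member $t$, then Lemma~\ref{lem:shield} with $j'=a_t$ and $\ell=b_0$ shows that it holds for $a_0,\dots,a_{t-1}$ after that step. At the end we obtain
\[
f\big(P+(G',b_0)+(G,a_0)\big)=a_0 .
\]
By symmetry, the outcome at the same profile is $b_0$, a contradiction. The lower bound follows as $\varepsilon\to0$.

For the upper bound, order all pairs of an agent $i$ and a solution $(j,c)$ by non-decreasing $d(i,c)$, breaking ties in a fixed way. The \emph{closest-pair mechanism} outputs the solution of the first pair whose agent approves it, or a fixed solution if there is no such pair. That agent gets the largest utility that any agent has for any solution, so the ratio is at most $n$. An agent can make an earlier pair be chosen only by falsely approving its solution, which gives it utility $0$. It can discard the chosen pair only if that pair is its own, and then it already has its best solution. Hence the mechanism is strategyproof.
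\end{proof}

We now turn to randomization. The proof above uses that $f$ performs well on every profile, which is not true of the deterministic mechanisms that make up a randomized one. We replace this assumption by giving the agents sparse random approval sets. In the next lemma and its applications, $n$ is sufficiently large and
\[
K=n^{14}, \qquad \delta=n^{-9}.
\]

\begin{lemma}\label{lem:random}
Fix a strict instance, a deterministic strategyproof mechanism $f$, and a set $B$ of $K$ facilities. Let $G$ be a nonempty set of agents with the same position, and let $i\notin G$ be an agent that prefers every facility of $B$ to a facility $\ell$. Let $P$ be a profile in which the members of $G$ approve nothing in $B$, agent $i$ approves each facility of $B$ independently with probability $\delta$, and all other approvals are fixed. If $j$ is drawn uniformly from $B$, independently of $P$, then
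\[
\Pr\Big[f(P+(G,j))=j \ \text{ and } \ f(P+(G,j)+(i,\ell))\neq j\Big]\leq 2n^{-4}.
\]
\end{lemma}

\begin{proof}
Given $P$, call $j\in B$ \emph{lost} if the event in the statement holds for it. Let $O_j$ be the menu of $i$ at $P+(G,j)$; this set does not depend on $A_i$, so it is not random. Call $j$ \emph{live} if $j\in O_j$ and $A_i$ contains no facility of $O_j$ that $i$ prefers to $j$. Every lost facility is live. Moreover, if $j$ is live and $j\in A_i$, then $f(P+(G,j))=j$.

Let $r=n^{10}$, and suppose that at least $r$ facilities are lost. Let $j_0$ be the lost facility that $G$ prefers most, and let $S$ consist of $j_0$ and all facilities of $B$ that $G$ prefers less than $j_0$. Then $S$ contains at least $r$ live facilities, and none of the live facilities of $S$ belongs to $A_i$. Indeed, $j_0\notin A_i$ by Lemma~\ref{lem:basic}(a), and if $A_i$ contained another live facility $j'\in S$, then $j_0$ would not be lost, by Lemma~\ref{lem:shield}.

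There are $K$ possibilities for $S$. Fix one, and reveal which facilities of $B$ belong to $A_i$, starting from the one that $i$ prefers most. Whether a facility is live is determined before its own membership is revealed. Hence, the probability that we meet $r$ live facilities of $S$ and the first $r$ of them are all outside $A_i$ is at most $(1-\delta)^r\leq e^{-n}$. So, except with probability $Ke^{-n}$, fewer than $r$ facilities are lost. The probability in the statement is therefore at most $r/K+Ke^{-n}\leq 2n^{-4}$.
\end{proof}

\begin{theorem}\label{thm:line:lower}
On the line, the approximation ratio of any universally strategyproof mechanism is at least $\ln n-O(\log\log n)$. This holds even if all agents have the same position and there are $n^{15}$ facilities, each with a single candidate location.
\end{theorem}

\begin{proof}
Place all agents at $0$, and place $nK$ facilities at arbitrary distinct points of $(0,1/n]$. Divide the facilities from left to right into blocks $B_1,\dots,B_n$ of size $K$. Let $P_0$ be the random profile in which every agent $i$ approves each facility of $B_1\cup\dots\cup B_{i-1}$ independently with probability $\delta$, and nothing else. For $t\in[n]$, let $G_t=\{1,\dots,t\}$, draw $j_t$ uniformly and independently from $B_t$, and define
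\[
P_t=P_{t-1}+(G_t,j_t).
\]
Thus, each profile introduces a facility that is slightly farther away than the previous ones but has more supporters, and $\opt(P_t)\geq(1-1/n)\,t$. We will show that a deterministic strategyproof mechanism $f$ that has chosen one of these facilities almost never moves on to a later one.

Pass from $P_{t-1}$ to $P_t$ in $t$ steps, in each of which one agent $i\in G_t$ adds $j_t$. For $b<t$, say that such a step \emph{dislodges} $j_b$ if the outcome is $j_b$ before it but not after it. There are two cases.
\begin{itemize}
\item If $i\leq b$, then $i$ approves $j_b$ and prefers it to $j_t$. By Lemma~\ref{lem:basic}(a), the step does not dislodge $j_b$.
\item If $i>b$, condition on all random choices except $j_b$ and $A_i\cap B_b$. The members of $G_b$ approve nothing in $B_b$ other than $j_b$. By Lemma~\ref{lem:random} with $G=G_b$, $B=B_b$ and $\ell=j_t$, the step dislodges $j_b$ with probability at most $2n^{-4}$.
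\end{itemize}
Let $\mathcal{E}$ be the event that no step dislodges any facility and that no facility is approved by two agents in $P_0$. There are at most $n^3$ triples $(b,t,i)$, so $\mathcal{E}$ fails with probability at most
\[
n^3\cdot 2n^{-4}+nK\cdot n^2\delta^2 = 3/n .
\]

Suppose that $\mathcal{E}$ holds. If $f(P_t)=j_b$ for some $b\leq t$, then the outcome is $j_b$ at all later profiles too. In $P_t$, facility $j_b$ with $b\leq t$ is approved by at most $b+1$ agents, and every other facility by at most one. Hence, there is a single $b\in[n]$ such that $\SW_f(P_t)\leq 1$ for all $t<b$ and $\SW_f(P_t)\leq 1+b$ for all $t\geq b$. Let $q=\lceil\ln n\rceil$. Using $\sum_{t>a}1/t^2\leq1/a$, we obtain
\[
\sum_{t=q+1}^n\frac{\SW_f(P_t)}{t^2}\leq\frac1q+\frac{b}{\max\{b-1,q\}}\leq 1+\frac2q .
\]
If $\mathcal{E}$ fails, this sum is at most $n/q$. Its expectation is thus at most $1+5/q$ for every $f$, and so also for every distribution over such mechanisms. On the other hand,
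\[
\sum_{t=q+1}^n\frac{\opt(P_t)}{t^2}\geq\Big(1-\frac1n\Big)(H_n-H_q).
\]
The approximation ratio is therefore at least $(1-1/n)(H_n-H_q)/(1+5/q)=\ln n-O(\log\log n)$.
\end{proof}

The theorem has a consequence that does not involve locations. In approval-based participatory budgeting with \emph{cost utilities} \citep{TF19}, a rule funds a set of indivisible projects within a budget. Each voter may approve any set of projects, and its utility is the total cost of the funded projects that it approves.

\begin{corollary}\label{cor:pb}
For participatory budgeting with cost utilities, $n$ voters and $n^{15}$ projects, the approximation ratio of any universally strategyproof rule is at least $\ln n-O(\log\log n)$.
\end{corollary}

\begin{proof}
Let the budget be $1$, and turn each facility $j$ in the proof of Theorem~\ref{thm:line:lower} into a project of cost $1-c_j>1/2$. At most one project can be funded, and all utilities are unchanged.
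\end{proof}

We now show a matching upper bound for arbitrary positions and candidate locations. We use two kinds of deterministic mechanisms. Both go through a list of solutions and output the first one that \emph{passes} a test. If none passes, they output the last solution of the list, and if the list is empty, they output a fixed solution. The list and all parameters are chosen without looking at the profile. An agent is \emph{eligible} for a solution in the list if no later solution has a location that is strictly closer to it.
\begin{itemize}
\item A \emph{quota sweep} has a quota $t>0$ and, for each solution $o$ in the list, an \emph{electorate} consisting of agents that are eligible for $o$. Solution $o$ passes if at least $t$ members of its electorate approve it.
\item A \emph{relative sweep} has a parameter $\tau\in(0,1]$ and a set $S$ of agents that are eligible for every solution in the list, with weights $y_i\geq0$. Let $W(o)$ be the total weight of the agents of $S$ that approve $o$, and let $R(o)$ be the total weight of those that approve $o$ or some later solution. Solution $o$ passes if $W(o)\geq\tau R(o)$.
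\end{itemize}
Quota sweeps suffice when the distances are bounded away from $1$. Relative sweeps handle agents near one end of the interval that approve facilities near the other end, whose utilities can be arbitrarily small. Mechanism~\ref{mech:line} combines the two.

\begin{algorithm}[h]
\caption{}
\label{mech:line}
{\bf Input:} candidate locations $C_1,\dots,C_k$, known positions, reported approval sets\;
{\bf Output:} a solution\;
With probability $1/2$, reflect the interval by $x\mapsto 1-x$\;
List the solutions $(j,c)$ by non-decreasing $c$, breaking ties by $j$\;
Draw $t\in[n]$ with probability $1/(tH_n)$\;
Return the outcome of one of the following, each chosen with probability $1/3$:\\
\quad (1) the quota sweep with quota $t$ and electorate $\{i: x_i\leq c\}$ for $(j,c)$\;
\quad (2) the quota sweep with quota $t$ and electorate $\{i: 1/2<x_i\leq c\}$ for $(j,c)$\;
\quad (3) the relative sweep over the solutions with $c>1/2$, with $\tau=t/n$, $S=\{i:x_i\leq1/2\}$ and $y_i=x_i$\;
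\end{algorithm}

\begin{theorem}\label{thm:sp}
Quota sweeps and relative sweeps are strategyproof in every metric space. Consequently, Mechanism~\ref{mech:line} is universally strategyproof.
\end{theorem}

\begin{proof}
Suppose that agent $i$ gains by changing the outcome from $o$ to $o'$. Then $i$ truly approves $o'$. If $o'$ precedes $o$, the misreport must turn $o'$ from failing to passing. If $o'$ follows $o$, it must turn $o$ from passing to failing.

In a quota sweep, the first case is impossible since the truthful report already approves $o'$. In the second case, $i$ must belong to the electorate of $o$ and truly approve $o$. By eligibility, $o'$ is then no better for $i$ than $o$.

In a relative sweep, only agents of $S$ affect the outcome. The contribution of $i\in S$ to $W(z)-\tau R(z)$ is $(1-\tau)y_i$ if it approves $z$, is $-\tau y_i$ if it does not approve $z$ but approves a later solution, and is $0$ otherwise. In the first case, its truthful contribution at $o'$ is already the largest possible, so it cannot make $o'$ pass. In the second case, $i$ does not approve $o$, since otherwise it would not gain. Its truthful contribution at $o$ is then the smallest possible, so it cannot make $o$ fail.

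In Mechanism~\ref{mech:line}, every agent counted for a solution lies weakly to its left, and is thus eligible for it. The random choices do not depend on the profile.
\end{proof}

\begin{theorem}\label{thm:line:upper}
On $[0,1]$, the approximation ratio of Mechanism~\ref{mech:line} is at most $12H_n$.
\end{theorem}

\begin{proof}
Let $(j^*,c^*)$ be an optimal solution. Consider the agents that approve it and have $x_i\leq c^*$. Let $s$ be their number, $s'$ the number of them with $x_i>1/2$, and $V$ their total utility. Let $E_1$, $E_2$ and $E_3$ be the expected social welfare of the three sweeps when the interval is not reflected.

\medskip\noindent
{\bf Sweep (1).} If $t\leq s$, the optimal solution passes, so the outcome is a passing solution at some $c\leq c^*$. At least $t$ agents then have utility at least $1-c\geq1-c^*$. Hence
\[
E_1\geq\sum_{t=1}^{s}\frac{t(1-c^*)}{tH_n}=\frac{s(1-c^*)}{H_n}.
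\]

\noindent
{\bf Sweep (2).} If $t\leq s'$, the optimal solution passes, and at least $t$ agents have utility at least $1/2$ for the outcome. Hence $E_2\geq s'/(2H_n)$.

\medskip\noindent
{\bf Sweep (3).} Let $W^*$ be the maximum of $W(o)$ over the list, or $0$ if the list is empty. Suppose that $W^*>0$, and let $\hat o$ attain it. Every agent counted in $R(\hat o)$ approves some solution in the list and so has weight at most $W^*$. Thus $\lambda=nW^*/R(\hat o)$ lies in $[1,n]$. If $t\leq\lambda$, then $\hat o$ passes, so the outcome $o$ passes and is no later than $\hat o$. This gives
\[
W(o)\geq\frac tn R(o)\geq\frac tn R(\hat o)=\frac{tW^*}{\lambda}.
\]
An agent of $S$ that approves $o=(j,c)$ has utility $1-c+x_i\geq y_i$, so the social welfare is at least $W(o)$. Hence $E_3\geq\lfloor\lambda\rfloor W^*/(\lambda H_n)\geq W^*/(2H_n)$. The last bound also holds if $W^*=0$.

\medskip
If $c^*\leq1/2$, then $V\leq s\leq2s(1-c^*)$. If $c^*>1/2$, then writing each utility as $(1-c^*)+x_i$ gives $V\leq s(1-c^*)+s'+W^*$. In both cases,
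\[
V\leq2H_n(E_1+E_2+E_3).
\]
The three reflected sweeps give the same bound for the agents with $x_i\geq c^*$. Each of the six sweeps is used with probability $1/6$, so $\opt\leq12H_n\cdot\mech$.
\end{proof}

If all agents are at $0$, sweep (1) alone has ratio at most $H_n$. The leading constant in Theorem~\ref{thm:line:lower} is thus best possible for such instances.

\section{Beyond the Line} \label{sec:beyond}
A \emph{network} is a finite connected simple graph with at least one edge and positive edge lengths. Agents and candidate locations may lie anywhere on the edges, and $d$ is the shortest-path distance. We assume that the diameter is at most $1/2$, so that an agent has utility at least $1/2$ for every solution that it approves. Every network contains a short segment, so the lower bounds of Theorems~\ref{thm:det} and~\ref{thm:line:lower} apply to it. We first show that a cycle makes the problem much harder.

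\begin{theorem}\label{thm:cycle:lower}
On any network of diameter at most $1/2$ that contains a cycle, the approximation ratio of any universally strategyproof mechanism is at least $\lfloor\sqrt n\rfloor/10$ for sufficiently large $n$, even with at most $n^{15}$ facilities.
\end{theorem}

\begin{proof}
A shortest cycle of the network is isometric to a circle, since a shortcut would create a shorter cycle. Let $g=\lfloor\sqrt n\rfloor$, and choose $g$ disjoint closed arcs of this circle. For each $a\in[g]$, place a block $B_a$ of $K$ facilities in the $a$-th arc, and a group $G_a$ of $g$ agents at the point opposite to the midpoint of that arc. Any remaining agents share the position of $G_1$ and approve nothing. Choose the locations of the facilities so that the instance is strict. The members of $G_a$ prefer every facility outside $B_a$ to every facility in $B_a$.

Let $P_0$ be the random profile in which, for all $a$, every member of $G_a$ approves each facility outside $B_a$ independently with probability $\delta$, and nothing else. Draw $j_a$ uniformly and independently from $B_a$, and let $P_a=P_0+(G_a,j_a)$. Then $\sum_a\opt(P_a)\geq g^2/2$.

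Fix a deterministic strategyproof mechanism $f$. For each ordered pair $a\neq b$, pass from $P_a$ to $P_a+(G_b,j_b)$ one agent at a time. By Lemma~\ref{lem:random} with $G=G_a$, $B=B_a$ and $\ell=j_b$, each step dislodges $j_a$ with probability at most $2n^{-4}$, and there are at most $g^3$ steps in total. As in the proof of Theorem~\ref{thm:line:lower}, with probability at least $1-3/n$ no such step dislodges its facility and no facility is approved by two agents in $P_0$.

In this event, at most one index $a$ has $f(P_a)=j_a$: if both $a$ and $b$ did, the outcome at $P_0+(G_a,j_a)+(G_b,j_b)$ would be both $j_a$ and $j_b$. Hence $\sum_a\SW_f(P_a)\leq2g$. Outside this event the sum is at most $gn$, so its expectation is at most $5g$. The approximation ratio is therefore at least $(g^2/2)/(5g)=g/10$.
\end{proof}

Quota sweeps match the lower bounds for both kinds of networks.

\begin{theorem}\label{thm:network:upper}
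On any network with $m$ edges and diameter at most $1/2$, there is a universally strategyproof mechanism with approximation ratio $O(m\sqrt n)$. If the network is a tree, there is one with ratio at most $8mH_n$.
\end{theorem}

\begin{proof}
To \emph{sweep} a segment of an edge in a given direction, list the solutions located on it in that direction, and run the quota sweep whose electorates consist of all eligible agents. This is strategyproof by Theorem~\ref{thm:sp}. If some solution passes with quota $t$, the social welfare is at least $t/2$. Let $n^*\geq1$ be the number of agents that approve an optimal solution, so that $\opt\leq n^*$.

\medskip\noindent
{\bf Trees.} Sweep a uniformly random edge in a uniformly random direction, with quota $t\in[n]$ drawn with probability $1/(tH_n)$. The distance from an agent is a convex function along an edge of a tree, so every agent is eligible for the optimal solution in at least one direction of an edge that contains it. Hence, with probability at least $1/(2m)$, the chosen edge and direction make at least $n^*/2$ of its supporters eligible. As in the proof of Theorem~\ref{thm:line:upper}, the expected social welfare is then at least $n^*/(4H_n)$.

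\medskip\noindent
{\bf General networks.} Along an edge that does not contain $x_i$ in its interior, the distance from $i$ is a minimum of linear functions and so is concave. Otherwise, it is concave on each side of $x_i$. Thus each agent has at most three \emph{turning points} on each edge, between which its distance is monotone.

Let $s$ be a power of two with $\sqrt n\leq s\leq n$. On each edge, list the at most $3n$ turning points in order and with multiplicity, and cut the edge at every $(s/2)$-th one. This gives at most $m(6n/s+1)\leq7mn/s$ closed segments, each with fewer than $s/2$ turning points in its interior. For each such $s$, with probability $\sqrt n/(4s)$ the mechanism sweeps a uniformly random one of these segments in a uniformly random direction, with quota $s/4$. These probabilities sum to at most $1/2$. With the remaining probability, it runs the closest-pair mechanism of Theorem~\ref{thm:det}.

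The closest-pair mechanism ensures that $\mech\geq1/4$, which suffices if $n^*<2\sqrt n$. Otherwise, let $s$ be the power of two with $s\leq n^*<2s$, and consider a segment that contains the optimal location. At least $s/2$ supporters of the optimal solution have a monotone distance on this segment, so in one of the two directions at least $s/4$ of them are eligible for it. Therefore,
\[
\mech\geq\frac{\sqrt n}{4s}\cdot\frac{s}{14mn}\cdot\frac s8=\frac{s}{448\,m\sqrt n}\geq\frac{\opt}{896\,m\sqrt n}. \qedhere
\]
\end{proof}

Sweeps rely on finding many agents that rank a large set of locations in the same way. In the plane, even two agents may disagree within every large set of locations. We show that randomization then gives no improvement over the closest-pair mechanism.

\begin{theorem}\label{thm:plane}
In the Euclidean plane, for every $n\geq2$ and with no restriction on the number of facilities, the approximation ratio of any universally strategyproof mechanism is at least $n$.
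\end{theorem}

\begin{proof}
Fix $n$ and $\varepsilon\in(0,1/6)$, and let $k\to\infty$ through perfect squares. Place the agents at distinct fixed points of $[0,\varepsilon]\times\{0\}$. Divide the square $[0,\varepsilon]\times[\varepsilon,2\varepsilon]$ into $k$ equal squares, and place one facility in each so that the instance is strict. All distances are at most $3\varepsilon$. Two agents \emph{disagree} on a pair of facilities if they prefer different members of the pair.

We first count disagreements. For distinct agents $h$ and $h'$, map each point $z$ of the large square to $(d(h,z)^2,d(h',z)^2)\in[0,1)^2$. This map has a Lipschitz inverse: the difference of its two coordinates is a non-constant affine function of the abscissa of $z$, and the ordinate, which is at least $\varepsilon$, is then recovered by a square root. Divide $[0,1)^2$ into $g\times g$ equal half-open cells, where $g\leq\sqrt k$. Each cell then contains the images of at most $\Lambda k/g^2$ facilities, for a constant $\Lambda$ that does not depend on $k$ or $g$. The cells form fewer than $2g$ anti-diagonals, and $h$ and $h'$ disagree on any two facilities that are mapped to different cells of the same anti-diagonal. By the Cauchy--Schwarz inequality, every set $J$ of facilities contains at least
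\begin{align}\label{eq:disagree}
\frac{|J|^2}{2g}-\frac{\Lambda k^2}{g^2}
\end{align}
ordered pairs on which $h$ and $h'$ disagree.

Let $P$ be the random profile in which each agent approves each facility independently with probability $\gamma=k^{-2/3}$. Let $j$ and $j'$ be uniformly random facilities, independent of each other and of $P$. For a nonempty set $T\subseteq N$, define
\[
p_k(T)=\max_f\ \Pr\big[f(P+(T,j))=j\big],
\]
where $f$ ranges over the deterministic strategyproof mechanisms. We prove by induction on $|T|$ that $p_k(T)\to0$.

If $T=\{h\}$, condition on the reports of the other agents. The event requires that $j$ is in the menu of $h$ and that $A_h$ contains no facility of this menu that $h$ prefers to $j$. The expected number of such facilities $j$ is at most $\sum_{r\geq0}(1-\gamma)^r=1/\gamma$. Hence $p_k(T)\leq k^{-1/3}$.

Now let $h$ and $h'$ be distinct members of $T$, let $f$ attain $p_k(T)$, and let $J$ be the set of facilities $\ell$ with $f(P+(T,\ell))=\ell$. Let $\mathcal{D}$ be the event that $j,j'\in J$, that $h$ and $h'$ disagree on them, and that nobody approves either of them in $P$. By \eqref{eq:disagree} and Jensen's inequality,
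\begin{align}\label{eq:plane:lower}
\Pr[\mathcal{D}]\geq\frac{p_k(T)^2}{2g}-\frac{\Lambda}{g^2}-2n\gamma .
\end{align}
Suppose that $\mathcal{D}$ holds, and let $Q=P+(T,j)+(T,j')$. By Lemma~\ref{lem:basic}(b), $f(Q)\in\{j,j'\}$. Say that $f(Q)=j'$; the other case is symmetric. One agent $i\in\{h,h'\}$ prefers $j$ to $j'$, so $j$ is not in its menu at $Q$. Let $T'=T\setminus\{i\}$. The profile $P+(T,j)+(T',j')$ differs from $Q$ only in the report of $i$, so its outcome is not $j$. By Lemma~\ref{lem:basic}(b), its outcome is $j'$. Letting the members of $T'$ remove $j$, Lemma~\ref{lem:basic}(a) gives
\begin{align}\label{eq:plane:smaller}
f\big(P+(i,j)+(T',j')\big)=j'.
\end{align}

The extra approval of $i$ barely changes the distribution of the profile. Indeed, for every set $S$ of facilities,
\[
\Pr[A_i\cup\{j\}=S]=\frac{|S|}{\gamma k}\cdot\Pr[A_i=S].
\]
Since $|A_i|$ has mean $\gamma k$ and variance at most $\gamma k$, the total variation distance between $P+(i,j)$ and $P$ is at most $(\gamma k)^{-1/2}=k^{-1/6}$. So, for each fixed $i$, \eqref{eq:plane:smaller} holds with probability at most $p_k(T\setminus\{i\})+k^{-1/6}$. Summing over the two choices of $i$ and the two values of $f(Q)$, the induction hypothesis gives $\Pr[\mathcal{D}]\to0$. By \eqref{eq:plane:lower}, $\limsup_k p_k(T)^2\leq2\Lambda/g$ for every $g$, which completes the induction.

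Finally, consider the profile $P+(N,j)$, for which $\opt\geq(1-3\varepsilon)n$. The probability that some facility is approved by two agents in $P$ is at most $kn^2\gamma^2=n^2k^{-1/3}$. Hence, every deterministic strategyproof mechanism has expected social welfare at most $1+n\big(p_k(N)+n^2k^{-1/3}\big)$, and so does every distribution over such mechanisms. The theorem follows by letting $k\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\section{Conclusion and Open Problems} \label{sec:open}
We have shown that the constant guarantees for facility location with limited resources and known positions depend on the facilities sharing their candidate locations. Without this assumption, the best deterministic ratio is linear already on the line. The best universally strategyproof ratio is governed by the geometry: it is $\Theta(\log n)$ on the line, $\Theta(\log n)$ or $\Theta(\sqrt n)$ on a fixed network of diameter at most $1/2$ according to whether it is a tree, and $n$ in the plane.

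The main open question is what can be achieved under strategyproofness in expectation. Our upper bounds remain valid there, but our lower bound arguments do not. For example, if building nothing is allowed, the instances of Theorem~\ref{thm:line:lower} become easy. One can select the most approved facility $j$, breaking ties in a fixed order, and build it with probability $(1-1/n)/(1-c_j)$. This makes every agent indifferent between the facilities that it approves, and is nearly optimal. It relies on all agents having the same position, and we do not know whether a constant ratio is possible for arbitrary positions on the line.

It would also be interesting to determine the best ratios as functions of both $n$ and $k$, since our lower bounds use many facilities. Finally, one could ask whether an analogue of Lemma~\ref{lem:random} holds when agents are indifferent between facilities at the same location. Such a lemma would be a natural route to stronger lower bounds for common candidate locations.

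\end{document}
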